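\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\nn}[1]{\llbracket #1\rrbracket}
\newcommand{\mais}{|\texttt{MAIS}(G_{\mathcal D})|}

\begin{document}
\title{Group Complete-$\{s\}$ Pliable Index Coding\\ for Every Number of Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the optimal rate of the $g$-group complete-$\{s\}$ PICOD($t$) problem with $m$ groups. For every $1\le t\le g(m-s)$, the rate is $\min\{s+t,\lceil\frac{t}{m-s}\rceil(m-s)\}$, and the converse applies to all codes, linear or not. Eghbal, Vellambi, Ong, and Sadeghi had proved such a converse for $t>(g-1)(m-s)$. The method also gives the optimal rate of group complete-$S$ problems in two settings: when $S$ is an interval on which $\lceil\frac{t}{m-s}\rceil$ is constant, and when $S$ and $t$ are arbitrary and $m\ge(3g+2)\max S$.
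\end{abstract}

\section{Introduction}

In index coding~\cite{birk,baryossef}, a server sends one codeword to many receivers, each of which knows some of the messages and wants a prescribed further one. Pliable index coding~\cite{brahma}, or PICOD($t$), lets the server choose the demands, provided that every receiver gets $t$ new messages. A converse for the pliable problem must therefore hold for all of the server's choices.

Codes for general PICOD($t$) instances have been obtained by randomization~\cite{brahma}, by greedy algorithms~\cite{song}, and from conflict-free colorings~\cite{krishnan}. Lower bounds mostly rest on decoding chains and the maximum acyclic induced subgraph (MAIS) bound~\cite{baryossef}. Recent examples use the absent receivers~\cite{ong} or nested side-information sets~\cite{sowjanya}.

Exact rates are known for some symmetric instances. A complete-$S$ problem has one receiver for each set of messages whose size lies in $S$. For $m$ messages and $S=\{a,\ldots,b\}$, Liu and Tuninetti~\cite[Theorem~2]{liu} proved that the rate $\min\{b+t,m-a\}$ achieved in~\cite{brahma} is optimal. They also solved several families in which $S$ is not an interval.

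The work closest to this one is that of Eghbal, Vellambi, Ong, and Sadeghi~\cite{eghbal}, who introduced the $g$-group complete-$S$ problem. Here the messages form $m$ groups of size $g$, and side information consists of whole groups. For $S=\{s\}$, they achieved the rate
\begin{equation}\label{eq:single}
\min\Big\{s+t,\ \Big\lceil\frac{t}{m-s}\Big\rceil(m-s)\Big\}
\end{equation}
and proved it optimal for $t>(g-1)(m-s)$, which is a $1/g$ fraction of the feasible values of $t$. For smaller $t$, their converse is restricted to \emph{broadcast codes}, in which a message delivered to one receiver is delivered to all receivers that lack it.

Small $t$ presents a specific obstacle. The converses in~\cite{liu,eghbal} let a receiver decode an entire group and then emulate other receivers. When $t\le(g-1)(m-s)$, it is possible that no receiver decodes an entire group. Nor can one simply shrink the groups, since different receivers may be served different parts of a group.

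In this work, we prove that \eqref{eq:single} is optimal among all codes for every feasible $t$ (Theorem~\ref{thm:single}). We then turn to larger sets $S$. With $a=\min S$, $b=\max S$, and $q=\lceil\frac{t}{m-b}\rceil$, we show that the optimal rate is
\[
\min\{t+a+q(b-a),\ q(m-a)\}
\]
in each of the following cases:
\begin{itemize}
\item $S=\{a,\ldots,b\}$ and $\lceil\frac{t}{m-a}\rceil=q$ (Theorem~\ref{thm:interval}). This contains both the converse of~\cite{eghbal} and \cite[Theorem~2]{liu}.
\item $S$ is arbitrary and $m\ge4a+(3q+2)(b-a)$ (Theorem~\ref{thm:general}).
\end{itemize}
The second case covers all $t$ once $m\ge4a+(3g+2)(b-a)$. For $g\ge2$ and $|S|\ge2$, this threshold is best possible up to a factor of four (Theorem~\ref{thm:limit}).

We borrow from~\cite{liu,eghbal} the idea of applying a set-intersection lemma of~\cite{liu} to a family of receivers that differ in one group. The new ingredients are a substitute for emulation that needs only $q$ decoded messages of a group, and an exchange inequality that accounts for groups from which more than $q$ messages are decoded.

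Section~\ref{sec:problem} states the problem, Section~\ref{sec:tools} develops the graph-theoretic tools, and Section~\ref{sec:results} contains the results. The longer proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

We use the model of~\cite{eghbal}, and also allow $0\in S$. Write $\nn{m}=\{1,\ldots,m\}$. A $g$-group complete-$S$ PICOD($t$) problem is specified as follows:
\begin{itemize}
\item The messages $X_1,\ldots,X_{mg}$ are independent and uniform on $\mathbb F^L$, where $\mathbb F$ is a finite field. Group $i\in\nn m$ is $\mathcal G_i=\{X_{(i-1)g+1},\ldots,X_{ig}\}$.
\item The set $S\subseteq\{0,\ldots,m-1\}$ is non-empty. For each $s\in S$ and each choice of $s$ groups, one receiver knows exactly those groups. We let $N_r\subseteq\nn m$ index the groups that receiver $r$ does \emph{not} know.
\item Every receiver must decode $t$ new messages, where $t$ is \emph{feasible}, i.e., $1\le t\le g(m-\max S)$.
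\end{itemize}

A \emph{decoding choice} $\mathcal D$ assigns to each receiver $r$ a set $\mathcal D(r)$ of $t$ indices of messages unknown to $r$. A code for $\mathcal D$ is an arbitrary map $(\mathbb F^L)^{mg}\to\mathbb F^\ell$ whose output, together with the side information of any receiver $r$, determines $X_j$ for all $j\in\mathcal D(r)$. Its rate is $\ell/L$. The optimal rate $R^*(m,S,g,t)$ is the infimum over all $L$, all decoding choices, and all codes. Our lower bounds hold for every $\mathbb F$ and $L$, and our codes exist whenever $|\mathbb F|^L\ge m$.

The following notation is fixed throughout:
\begin{gather*}
a=\min S,\qquad b=\max S,\qquad e=b-a,\\
k_1=m-b,\qquad k_2=m-a,\qquad q=\lceil t/k_1\rceil,\\
\Delta=a+qe=b+(q-1)e,\qquad U=\min\{t+\Delta,\ qk_2\}.
\end{gather*}
Each receiver lacks between $k_1$ and $k_2=k_1+e$ groups. Also, $1\le q\le g$ and $(q-1)k_1<t\le qk_1$. When $S=\{s\}$, the quantity $U$ equals \eqref{eq:single}.

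\section{Graph-theoretic Notions and Tools}\label{sec:tools}

Fix a decoding choice $\mathcal D$. As in~\cite{eghbal}, the digraph $G_{\mathcal D}$ has a node $(r,j)$ for each receiver $r$ and each $j\in\mathcal D(r)$, and an edge from $(r,j)$ to $(r',j')$ exactly when $r$ knows $X_{j'}$. Let $\mais$ be the largest size of an acyclic induced subgraph whose message labels $j$ are distinct. The MAIS bound~\cite{baryossef} states that every code for $\mathcal D$ satisfies
\begin{equation}\label{eq:mais}
\ell/L\ge\mais.
\end{equation}
Indeed, once all other messages are fixed, the codeword determines the messages of such a subgraph one at a time, starting from a sink.

We build acyclic subgraphs one group at a time. For $i\in T\subseteq\nn m$, let $w(i,T)$ be the number of messages $X_j\in\mathcal G_i$ such that $j\in\mathcal D(r)$ for some receiver $r$ with $T\subseteq N_r$. Put
\[
d(T)=\sum_{i\in T}w(i,T).
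\]
In an ordering $(i_1,\ldots,i_n)$ of a set $W\subseteq\nn m$, the \emph{prefix} of $i_p$ is $\{i_1,\ldots,i_p\}$, and the \emph{weight} of $i_p$ is $w(i_p,\{i_1,\ldots,i_p\})$. Let $\rho(W)$ be the largest total weight of an ordering of $W$. Read backwards, an ordering is a grouped version of the decoding chains of~\cite{liu,ong}.

\begin{lemma}\label{lem:weights}
The following hold for every decoding choice.
\begin{itemize}
\item[P1] If $i\in T\subseteq T'$, then $w(i,T)\ge w(i,T')$.
\item[P2] If $m-|T|\in S$, then $d(T)\ge t$.
\item[P3] If $Y\subseteq W$, then $\rho(W)\ge\rho(W\setminus Y)+\sum_{i\in Y}w(i,W)$. In particular, $\rho(W)\ge d(W)$.
\item[P4] $\rho(W)\le\mais$ for every $W\subseteq\nn m$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
P1: A receiver with $T'\subseteq N_r$ also has $T\subseteq N_r$.

P2: There is a receiver with $N_r=T$, and its $t$ messages are all counted in $d(T)$.

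P3: Append $Y$ to an optimal ordering of $W\setminus Y$, and use P1.

P4: Take an optimal ordering $(i_1,\ldots,i_n)$. For each $p$ and each message $X_j$ counted in the weight of $i_p$, select one node $(r,j)$ with $\{i_1,\ldots,i_p\}\subseteq N_r$, and place it in layer $p$. This gives $\rho(W)$ nodes with distinct message labels. A receiver in layer $p$ knows no message of layers $1,\ldots,p$. Every edge among these nodes therefore leads to a later layer, so they induce no cycle.
\end{IEEEproof}

Call $T\subseteq\nn m$ \emph{light} if $w(i,T)\le q-1$ for all $i\in T$. The empty set is light, and by P1 a union of light sets is light. Hence every $W$ has a unique largest light subset, which we call its \emph{core} $c(W)$. Clearly $c(W)\subseteq c(W')$ when $W\subseteq W'$.

For the given $\mathcal D$, fix a set $H\subseteq\nn m$ that is maximal under inclusion subject to $c(H)=\emptyset$, and let $h=|H|$.

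\begin{lemma}\label{lem:cores}
Light sets and cores have the following properties.
\begin{itemize}
\item[P5] No light set has size $k_1$.
\item[P6] Any ordering of $c(W)$ can be continued to an ordering of $W$ in which every element of $W\setminus c(W)$ has weight at least $q$.
\item[P7] Every subset of $H$ has an ordering with all weights at least $q$. In particular, $\rho(H)\ge qh$.
\item[P8] If $H\subseteq W$ and $z\in W\setminus H$, then $z\in c(H\cup\{z\})\subseteq c(W)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
P5: Such a set $T$ would have $d(T)\le(q-1)k_1<t$, contrary to P2.

P6: Use induction on $|W\setminus c(W)|$. If $W$ is not light, some $i\in W$ has $w(i,W)\ge q$. By P1, $i\notin c(W)$, so $c(W\setminus\{i\})=c(W)$. Order $W\setminus\{i\}$ by induction and put $i$ last.

P7: Subsets of $H$ have empty cores, so P6 applies.

P8: By the maximality of $H$, the light set $c(H\cup\{z\})$ is non-empty. It cannot lie inside $H$, so it contains $z$. It lies in $c(W)$ because $H\cup\{z\}\subseteq W$.
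\end{IEEEproof}

Property P6 takes the place of emulation. A group may be removed as soon as $q$ of its messages are counted, whether or not the rest of it can be decoded.

\section{New Results}\label{sec:results}

Achievability comes first. The scheme is the multi-stage code of~\cite{eghbal}, with the lengths of the stages chosen as in~\cite{brahma} to serve several side-information sizes.

\begin{theorem}\label{thm:achievable}
For every $S$ and every feasible $t$, $R^*(m,S,g,t)\le U$.
\end{theorem}
\begin{IEEEproof}
Identify $\mathbb F^L$ with a field having at least $m$ elements. In an \emph{MDS round of length $k$}, the server takes one unused message from each group and multiplies this vector by a $k\times m$ Vandermonde matrix with distinct evaluation points. A receiver lacking at most $k$ groups then decodes one message from each group that it lacks.

The server first sends $q-1$ MDS rounds of length $k_2$. Each receiver then needs at most $t'=t-(q-1)k_1$ more messages, where $1\le t'\le k_1$. These are supplied either by one more MDS round of length $k_2$, or by sending, uncoded, $b+t'\le m$ unused messages from distinct groups. The shorter option gives the rate $(q-1)k_2+\min\{k_2,b+t'\}=U$.
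\end{IEEEproof}

The converses rest on two ancillary results. The first produces a light set of controlled size. The second turns a large light set into an ordering of large weight.

\begin{lemma}\label{lem:light}
Let $1\le k\le m$, and let $H\subseteq B\subseteq\nn m$ with $|B|=k-1$. Then there are $z\notin B$ and a light set $O\supseteq c(B\cup\{z\})$ such that
\[
\min\{k,\ m-h\}\le|O|\le k.
\]
\end{lemma}
\begin{IEEEproof}
Let $n=\min\{h,m-k\}$. Choose $K\subseteq H$ with $|K|=n$ and $Z\subseteq\nn m\setminus B$ with $|Z|=n+1$. For $z\in Z$, put $O_z=c(B\cup\{z\})$. Apply the lemma of Liu and Tuninetti (Lemma~\ref{lem:LT} in the appendix) to the $n+1$ sets $K\setminus O_z$. It gives a non-empty $P\subseteq Z$ for which the light set $O=\bigcup_{z\in P}O_z$ satisfies $|K\setminus O|=|P|-1$.

By P8, $O\setminus H=(B\setminus H)\cup P$. Writing $u=|O\cap(H\setminus K)|$, we obtain
\begin{align*}
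|O|&=(k-1-h)+|P|+(n+1-|P|)+u\\
&=k-h+n+u.
\end{align*}
The bounds on $|O|$ follow from $0\le u\le h-n$ and $k-h+n=\min\{k,m-h\}$. Any $z\in P$ has the required property.
\end{IEEEproof}

\begin{lemma}\label{lem:exchange}
Let $H\subseteq W\subseteq\nn m$ with $|W|=k$. Let $O\subseteq\nn m$ be a light set containing $c(W)$, and let $k'$ be an integer with $|O|\le k'\le k$. Then there are an ordering of $W$ with weights $(x_i)_{i\in W}$, a set $H'\subseteq H$ of size $k'-|O|$, and a set $T\subseteq\nn m$ of size $k'$, such that $x_i\ge q$ on $H$, $x_i\le q-1$ on $W\setminus H$, and
\begin{multline}\label{eq:exchange}
\sum_{i\in W}x_i\ge d(T)+(q-1)(k-k')\\
+\sum_{i\in H\setminus H'}(x_i-q+1).
\end{multline}
If, in addition, $k'=k_1$ and $|O|\ge m-h$, then
\begin{equation}\label{eq:gain}
\sum_{i\in W}x_i\ge t+b+(q-1)(k-k_1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The set $W$ is ordered with its core first, and $T$ is formed by adding to $O$ the earliest elements of $W\setminus O$. With this choice, the ordering counts at least $w(i,T)$ messages from each added group $i$, however large that number is. The full proof is in the appendix.
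\end{IEEEproof}

\begin{corollary}\label{cor:obstruction}
If $\mais<U$, then there are a set $W\supseteq H$ of size $k_2$ and a light set $O\supseteq c(W)$ with $k_1<|O|\le k_2$.
\end{corollary}
\begin{IEEEproof}
By P7 and P4, $qh<U\le qk_2$. We can therefore extend $H$ to a set $B$ of size $k_2-1$. Lemma~\ref{lem:light} gives $W=B\cup\{z\}$ and a light set $O\supseteq c(W)$ with $\min\{k_2,m-h\}\le|O|\le k_2$.

Suppose that $|O|\le k_1$. By P5, $|O|<k_1\le k_2$, and so $|O|\ge m-h$. Then \eqref{eq:gain} with $k=k_2$ gives
\[
\rho(W)\ge t+b+(q-1)e=t+\Delta\ge U,
\]
which contradicts P4.
\end{IEEEproof}

The converses follow. The first settles the singleton problem.

\begin{theorem}\label{thm:single}
For all $g\ge1$, $0\le s<m$, and $1\le t\le g(m-s)$,
\[
R^*(m,\{s\},g,t)=\min\Big\{s+t,\ \Big\lceil\frac{t}{m-s}\Big\rceil(m-s)\Big\}.
\]
\end{theorem}
\begin{IEEEproof}
Here $k_1=k_2$, so the set $O$ of Corollary~\ref{cor:obstruction} cannot exist. Hence $\mais\ge U$ for every $\mathcal D$. Now apply \eqref{eq:mais} and Theorem~\ref{thm:achievable}.
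\end{IEEEproof}

\begin{theorem}\label{thm:interval}
Let $S=\{a,a+1,\ldots,b\}$, and let $t$ be feasible with $\lceil\frac{t}{m-a}\rceil=\lceil\frac{t}{m-b}\rceil=q$. Then
\[
R^*(m,S,g,t)=\min\{t+a+q(b-a),\ q(m-a)\}.
\]
\end{theorem}
\begin{IEEEproof}
A light set $O$ with $k_1<|O|\le k_2$ would satisfy $m-|O|\in S$ and $d(O)\le(q-1)k_2<t$, contrary to P2. By Corollary~\ref{cor:obstruction}, $\mais\ge U$ for every $\mathcal D$, and we conclude as before.
\end{IEEEproof}

The condition on the two ceilings holds whenever $t\le m-b$, and hence always when $g=1$. If there are enough groups, we can drop both this condition and the assumption that $S$ is an interval.

\begin{theorem}\label{thm:general}
Let $S$ be any set with least element $a$ and greatest element $b$, let $t$ be feasible, and let $q=\lceil\frac{t}{m-b}\rceil$. If $m\ge4a+(3q+2)(b-a)$, then
\[
R^*(m,S,g,t)=\min\{t+a+q(b-a),\ q(m-a)\}.
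\]
In particular, this holds for every feasible $t$ if $m\ge4a+(3g+2)(b-a)$, and hence if $m\ge(3g+2)b$.
\end{theorem}
\begin{IEEEproof}
Assuming $\mais<U$, the proof shows that few elements $i$ of the set $W$ in Corollary~\ref{cor:obstruction} have $w(i,W)\ge q-1$, and bounds their total contribution to $d(W)$. For $m$ in the stated range, this forces $d(W)<t$, contrary to P2. The full proof is in the appendix.
\end{IEEEproof}

For $g=1$, Theorem~\ref{thm:general} overlaps with \cite[Propositions~2--4]{liu}. The last result shows that, beyond singletons, some lower bound on $m$ is needed if the formula is to hold for all $t$.

\begin{theorem}\label{thm:limit}
Let $g\ge2$, $|S|\ge2$, and $m\le b+\max\{b,(g-1)(b-a)\}$. Then $R^*(m,S,g,t)<U$ for some feasible $t$.
\end{theorem}
\begin{IEEEproof}
We have $k_1<k_2$, and either $k_1\le b$ or $k_1\le(g-1)e$.

If $k_1\le b$, take $t=k_1+1$. Then $q=2$ and $U=k_2+\min\{b+1,k_2\}>k_2+k_1$. Send two MDS rounds, of lengths $k_2$ and $k_1$. The first satisfies every receiver lacking more than $k_1$ groups. The other receivers decode $2k_1\ge t$ messages.

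If $k_1\le(g-1)e$, take $t=gk_1$. Then $q=g$ and $U=gk_2$. Send $g-1$ MDS rounds of length $k_2$ and one of length $k_2-1$. A receiver lacking $k_2$ groups decodes at least $(g-1)k_2\ge gk_1$ messages, and every other receiver decodes all the messages that it lacks. The rate is $U-1$.
\end{IEEEproof}

\begin{remark}
For $g\ge2$,
\[
4a+(3g+2)e=4b+(3g-2)e\le4\big(b+(g-1)e\big).
\]
Thus, for $|S|\ge2$, Theorems~\ref{thm:general} and~\ref{thm:limit} locate within a factor of four the value of $m$ beyond which $R^*=U$ for all feasible $t$. We do not determine the optimal rate of the non-singleton instances outside Theorems~\ref{thm:interval} and~\ref{thm:general}.
\end{remark}

\begin{remark}
The converse proofs never use the sizes of the groups, and the code uses at most $q$ messages from each group. For a given $t$, the rate formulas in Theorems~\ref{thm:single}--\ref{thm:general} therefore remain valid for groups of unequal sizes, provided that each has at least $q$ messages.
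\end{remark}

\begin{thebibliography}{9}
\bibitem{birk} Y.~Birk and T.~Kol, ``Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, pp.~2825--2830, 2006.
\bibitem{baryossef} Z.~Bar-Yossef, Y.~Birk, T.~S.~Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp.~1479--1494, 2011.
\bibitem{brahma} S.~Brahma and C.~Fragouli, ``Pliable index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, pp.~6192--6203, 2015.
\bibitem{song} L.~Song and C.~Fragouli, ``A polynomial-time algorithm for pliable index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, pp.~979--999, 2018.
\bibitem{krishnan} P.~Krishnan, R.~Mathew, and S.~Kalyanasundaram, ``Pliable index coding via conflict-free colorings of hypergraphs,'' \emph{IEEE Trans. Inf. Theory}, 2024; arXiv:2102.02182.
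\bibitem{ong} L.~Ong, B.~N.~Vellambi, P.~Sadeghi, and J.~Kliewer, ``Performance bounds on pliable index coding using absent receivers,'' arXiv:2512.06312, 2025.
\bibitem{sowjanya} Tulasi Sowjanya B. and P.~Krishnan, ``A hypergraph based lower bound on pliable index coding based on nested side-information sets,'' arXiv:2511.01539, 2025.
\bibitem{liu} T.~Liu and D.~Tuninetti, ``Tight information theoretic converse results for some pliable index coding problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~5, pp.~2642--2657, 2020; arXiv:1810.02451.
\bibitem{eghbal} S.~Eghbal, B.~N.~Vellambi, L.~Ong, and P.~Sadeghi, ``Group complete-$\{s\}$ pliable index coding,'' arXiv:2405.07151, 2024.
\end{thebibliography}

\appendices
\section*{\Large Appendix}

\section*{Proof of Lemma~\ref{lem:exchange}}

By P8, $W\setminus H\subseteq c(W)$. Hence $W$ is partitioned into the following three blocks, which we list in this order:
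\begin{itemize}
\item[1.] $H\cap c(W)$, ordered by P7 so that all weights are at least $q$;
\item[2.] $W\setminus H$, in any order, which completes an ordering of $c(W)$;
\item[3.] $W\setminus c(W)\subseteq H$, ordered by P6 so that all weights are at least $q$.
\end{itemize}
Let $x_i$ be the resulting weights. By construction, $x_i\ge q$ on $H$. For $z\in W\setminus H$, P8 shows that the light set $c(H\cup\{z\})$ contains $z$ and lies in $(H\cap c(W))\cup\{z\}$, and hence in the prefix of $z$. By P1, $x_z\le q-1$.

Since $O\supseteq c(W)$, the set $W\setminus O$ lies in the third block. It has at least $k-|O|\ge k'-|O|$ elements. Let $H'$ consist of the earliest $k'-|O|$ of them, and put
\[
T=O\cup H',\qquad A=(W\setminus H)\cup H'.
\]
Then $|T|=k'$, $A\subseteq T$, and $W\setminus A=H\setminus H'$. Two facts bound the terms of $d(T)$.
\begin{itemize}
\item[F1] If $i\in A$, then $w(i,T)\le x_i$. By P1, it is enough to check that the prefix of $i$ lies in $T$. For $i\in W\setminus H$, the prefix lies in $c(W)\subseteq O$. For $i\in H'$, any element of the prefix outside $O$ is an element of $W\setminus O$ that comes no later than $i$, and so belongs to $H'$.
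\item[F2] If $i\in T\setminus A$, then $w(i,T)\le q-1$. Indeed, $i\in O\subseteq T$ and $O$ is light, so P1 applies.
\end{itemize}
As $|A|=k-|H\setminus H'|$, we have $|T\setminus A|=|H\setminus H'|-(k-k')$. Facts F1 and F2 now give
\[
d(T)\le\sum_{i\in A}x_i+(q-1)\big(|H\setminus H'|-(k-k')\big).
\]
Adding $\sum_{i\in H\setminus H'}x_i$ to both sides and rearranging yields \eqref{eq:exchange}.

Finally, let $k'=k_1$ and $|O|\ge m-h$. Then $d(T)\ge t$ by P2. The last sum in \eqref{eq:exchange} has $h-k_1+|O|\ge m-k_1=b$ terms, each at least $1$. This proves \eqref{eq:gain}.

\section*{Proof of Theorem~\ref{thm:general}}

By \eqref{eq:mais} and Theorem~\ref{thm:achievable}, it suffices to rule out a decoding choice with $\mais<U$. Suppose that one exists, and take $W$ and $O$ from Corollary~\ref{cor:obstruction}. By P4 and integrality,
\begin{equation}\label{eq:small}
\rho(W)\le t+\Delta-1.
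\end{equation}

\noindent Step 1: \textit{The groups outside $H$.} Let
\[
V=\{i\in W\setminus H:\ w(i,W)\ge q-1\}.
\]
We claim that $|V|\le e$. Otherwise, remove $e+1$ elements of $V$ from $W$. This leaves a set $B\supseteq H$ of size $k_1-1$. Lemma~\ref{lem:light} with $k=k_1$ gives $z\notin B$ and a light set $O_1\supseteq c(B\cup\{z\})$ with $\min\{k_1,m-h\}\le|O_1|\le k_1$. By P5, $|O_1|<k_1$, and hence $|O_1|\ge m-h$.

Apply Lemma~\ref{lem:exchange} to $B\cup\{z\}$ and $O_1$ with $k=k'=k_1$. It gives an ordering of total weight at least $t+b$ in which $z$ has weight at most $q-1$. By P1, deleting $z$ from this ordering lowers no other weight. Therefore $\rho(B)\ge t+b-(q-1)$. Restoring the $e+1$ removed elements by P3, we get
\[
\rho(W)\ge\rho(B)+(e+1)(q-1)\ge t+\Delta,
\]
contrary to \eqref{eq:small}. This proves the claim.
\vspace{1mm}

\noindent Step 2: \textit{The groups in $H$.} Apply Lemma~\ref{lem:exchange} to $W$ and $O$ with $k=k'=k_2$, and let $(x_i)$, $H'$, and $T$ be the result. Then $|H'|=k_2-|O|<e$. Since $a\in S$, P2 gives $d(T)\ge t$. From \eqref{eq:exchange} and \eqref{eq:small},
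\[
\sum_{i\in H\setminus H'}(x_i-q+1)\le\Delta-1.
\]
Each term is at least $1$, so there are at most $\Delta-1$ terms, and
\begin{equation}\label{eq:heavy}
\sum_{i\in H\setminus H'}(x_i-q+2)\le2(\Delta-1).
\end{equation}
To handle $H'$, choose $Y$ with $H'\subseteq Y\subseteq W$ and $|Y|=e$. As $|W\setminus Y|=k_1$, P2 and P3 give $\rho(W\setminus Y)\ge t$. By P3 and \eqref{eq:small},
\begin{equation}\label{eq:Y}
\sum_{i\in Y}w(i,W)\le\Delta-1.
\end{equation}

\noindent Step 3: \textit{Counting.} By P1, $w(i,W)\le x_i$ for all $i\in W$. For each of the $k_1$ elements $i\in W\setminus Y$, the difference $w(i,W)-(q-2)$ is therefore
\begin{itemize}
\item at most $x_i-q+2$ if $i\in H$, in which case $i\in H\setminus H'$;
\item at most $1$ if $i\in V$, since $x_i\le q-1$ on $W\setminus H$;
\item at most $0$ otherwise, by the definition of $V$.
\end{itemize}
All terms in \eqref{eq:heavy} are positive and $|V|\le e$, so these differences sum to at most $2(\Delta-1)+e$. Adding \eqref{eq:Y} and using P2 for $W$, we find
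\[
(q-1)k_1<t\le d(W)\le(q-2)k_1+3(\Delta-1)+e.
\]
Thus $k_1<3\Delta+e$, and
\[
m=b+k_1<b+3\Delta+e=4a+(3q+2)e,
\]
which contradicts the hypothesis. The last sentence of the theorem follows from $q\le g$ and $4a\le(3g+2)a$.

\section*{A Technical Result}

Lemma~\ref{lem:light} uses the following result of Liu and Tuninetti~\cite[Lemma~4]{liu}, which appears in matrix form in~\cite{eghbal}. An inductive proof along their lines is included for completeness.

\begin{lemma}\label{lem:LT}
Let $|K|=n\ge0$ and $|Z|=n+1$, and let $A_z\subseteq K$ for each $z\in Z$. Then some non-empty $P\subseteq Z$ satisfies $|\bigcap_{z\in P}A_z|=|P|-1$.
\end{lemma}
\begin{IEEEproof}
We use induction on $n$. If some $A_z$ is empty, take $P=\{z\}$; this covers $n=0$. Otherwise, for $y\in K$ let $\nu(y)$ be the number of $z\in Z$ with $y\in A_z$. Summing over all pairs $(y,z)$ with $y\in A_z$ gives
\[
\sum\frac1{|A_z|}=n+1>n\ge\sum\frac1{\nu(y)}.
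\]
Hence some such pair has $\nu(y)>|A_z|$. Put $p=|A_z|$, and choose $p$ indices $z'\ne z$ with $y\in A_{z'}$. The corresponding $p$ sets $(A_{z'}\cap A_z)\setminus\{y\}$ lie in $A_z\setminus\{y\}$, which has $p-1<n$ elements. By induction, there is a non-empty set $P'$ of these indices whose sets have exactly $|P'|-1$ common elements. For $P=P'\cup\{z\}$, the intersection $\bigcap_{v\in P}A_v$ consists of those elements and $y$. Its size is $|P'|=|P|-1$.
\end{IEEEproof}

\end{document}
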